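# The price of Lyapunov stability guarantees in data-driven model-reference control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many noisy experiments are needed to stabilize an unknown controllable linear plant while matching a reference model to within $\varepsilon$ of the smallest Frobenius mismatch compatible with stability. Experiments have fixed length, bounded input energy and Gaussian measurement noise, and $\varepsilon\to0$. For almost every reference model that makes the stability constraint active, the local minimax answer is set by the size $d$ of the largest unit-circle Jordan block of the best match. The signal-to-noise test of Breschi, De Persis, Formentin and Tesi needs $\Theta(\varepsilon^{-2d})$ experiments. A robust quadratic Lyapunov function needs $\Theta(\varepsilon^{-(d+1)})$, and no design that returns a Lyapunov function, of any form, does better. Dropping the certificate saves at most one more power of $\varepsilon$, and we say exactly when. For every stable reference model of order $n\ge2$, the case $d=n$ occurs on an open set of single-input plants.

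## I. Introduction

In model-reference control, a gain $K$ is chosen so that $A+BK$ reproduces a given stable matrix $A_M$. With fewer inputs than states this is usually impossible, and one settles for the closest stable closed loop.

Breschi, De Persis, Formentin and Tesi [1] address this task from data, building on [2], [3]. They move the matching conditions into a cost, impose a Lyapunov inequality, average $N$ experiments, and certify stability by a signal-to-noise test. Bias correction and instrumental variables replace averaging in [4], with asymptotic guarantees. Exact conditions on a given dataset for approximate matching are obtained in [5], where all matrices within the matching tolerance are required to be stable. Sharper quadratic stability certificates are available in [6], [7]. These works do not say how much data it takes to approach the best stable match.

Known lower bounds concern other questions. Stabilization alone can need exponentially many samples in the plant order [8], [9]. For smooth costs such as LQG, the excess cost is bounded below by a multiple of $1/N$ [10]. The noise tolerance of quadratic stabilization is compared across experiments in [11].

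Here we show that a stability guarantee changes the *rate* of learning. When the best match lies on the stability boundary, the required number of experiments is generically $\Theta(\varepsilon^{-p})$, with $p$ as follows.

| Guarantee | Exponent $p$ | Worst case at order $n\ge2$ |
|---|---|---|
| Test of [1, Theorem 4] | $2d$ | $2n$ |
| Any Lyapunov function | $d+1$ | $n+1$ |
| Stability without a certificate | $\nu\in\{d,d+1\}$, see (6) | $2\lceil n/2\rceil$ |

Thus, for large $d$, the exponent of the test in [1] can be nearly halved, but no further. The lower bounds in the last two rows allow arbitrary adaptive experiments, while the upper bounds use plain averaging. The designs that attain them solve nonconvex problems, and we make no claim of computational efficiency.

Several ingredients have precedents. First-order conditions for stable perturbations of Jordan blocks are in [12]. The persistence of multiple eigenvalues at optimal solutions is shown in [13] and discussed for nearest stable matrices in [14]. Our scaling of Jordan chains comes from low-gain design [15], and our genericity argument is in the spirit of [16]. The reduction to two plants that no single controller can serve follows [8], [9].

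Section II states the problem, and Section III studies closed loops near the stability boundary. Section IV describes the best match. Section V contains the main theorem, Section VI gives two examples, and Section VII concludes.

## II. Setting and problem formulation

Consider the plant
$$x^{\rm o}(t+1)=Ax^{\rm o}(t)+Bu(t),\qquad x(t)=x^{\rm o}(t)+v(t),$$
with $n$ states, $m$ inputs and independent noise $v(t)\sim\mathcal N(0,\sigma^2I)$, where $\sigma>0$ is known. A prime denotes transposition, $\|\cdot\|$ the spectral norm and $\rho$ the spectral radius. Stable means $\rho<1$.

**Assumption 1.** The pair $(A,B)$ is controllable, $B$ has full column rank, and $A_M$ is stable. □

We study the feedback gain only, since the feed-forward gain does not affect stability. Let
$$\mathcal S=\{A+BK:\rho(A+BK)\le1\},\qquad J^\star=\min_{M\in\mathcal S}\|M-A_M\|_F .$$
A minimizer $F$ is a *best match*. By Proposition 1 below, $J^\star$ is also the infimum over stabilizing gains.

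**Problem 1 (Stable matching).** Find an *$\varepsilon$-optimal* gain, namely a stabilizing $K$ with $\|A+BK-A_M\|_F\le J^\star+\varepsilon$. □

This is the unweighted mismatch of the first relaxation in [1]. The semi-definite program in [1] multiplies it by the Lyapunov matrix, whose scale is free, so the value of that program cannot serve as a benchmark.

A design performs $N$ experiments of fixed length $T\ge m(n+1)+n$, starting from $x^{\rm o}(0)=0$. Inputs may be randomized and may depend on all past measurements. The expected input energy of each experiment is bounded by a fixed positive constant.

A *repeated experiment* always applies one fixed admissible input $U_0=[u(0)\cdots u(T-1)]$, persistently exciting of order $n+1$. Let $\bar X_0,\bar X_1$ collect the averaged measurements at times $0,\dots,T-1$ and $1,\dots,T$, and let $\bar V_0,\bar V_1$ collect the averaged noise. Then
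$$\bar X_1+\bar W=[B\ \ A]\,\bar\Psi,\qquad \bar\Psi=\begin{bmatrix}U_0\\ \bar X_0\end{bmatrix},\qquad \bar W=A\bar V_0-\bar V_1. \tag{1}$$

The test of [1, Theorem 4] certifies $K=U_0QP^{-1}$ under the following conditions, where $R=QP^{-1}Q'$:
$$\bar X_0Q=P\succ \bar X_1R\bar X_1',\qquad P-\bar X_1R\bar X_1'\succeq\alpha\bar X_1\bar X_1',\qquad R\preceq\beta I, \tag{2}$$
$$\begin{bmatrix}0\\ \bar V_0\end{bmatrix}\begin{bmatrix}0\\ \bar V_0\end{bmatrix}'\preceq\gamma_1\bar\Psi\bar\Psi',\qquad \bar V_1\bar V_1'\preceq\gamma_2\bar X_1\bar X_1', \tag{3}$$
$$\frac{6\gamma_1+3\gamma_2}{1-2\gamma_1}<\frac{\alpha^2}{2\beta(2\beta+\alpha)}. \tag{4}$$
Here $P\succ0$, $\alpha,\beta,\gamma_2>0$ and $0<\gamma_1<1/2$. We let the designer choose any such $(Q,P)$. Our lower bound therefore covers every cost and regularizer used with this test.

Fix $\eta\in(0,1/2)$ and an arbitrarily small $\ell_0>0$. The plants in
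$$\mathcal C=\{(A+BL,B):\|L\|\le\ell_0\}$$
share $\mathcal S$, $J^\star$ and the best matches.

**Problem 2 (Number of experiments).** Find the least $N$ for which some design succeeds with probability at least $1-\eta$ on every plant in $\mathcal C$. We consider three meanings of success.

- $N_{\rm st}(\varepsilon)$: the design returns an $\varepsilon$-optimal gain $K$.
- $N_{\rm Ly}(\varepsilon)$: it also returns a *Lyapunov function* for the true closed loop $M$. This is any continuous, positive definite, radially unbounded $\mathcal V$ with $\mathcal V(Mx)\le\mathcal V(x)$ for all $x$.
- $N_{\rm snr}(\varepsilon)$: it uses the repeated experiment and returns an $\varepsilon$-optimal gain satisfying (2)–(4). □

Positive constants $c,C$ may change from line to line. They may depend on all the fixed data, but not on $\varepsilon$, $N$ or the small parameter $r$ below.

## III. Description of the closed loop near the stability boundary

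Fix $F\in\mathcal S$ with $\rho(F)=1$. Surround its distinct eigenvalues $\lambda$ by small disjoint circles. For $M$ in a small ball $\mathcal B$ of real matrices around $F$, the associated spectral projectors $\Pi_\lambda=\Pi_\lambda(M)$ are smooth in $M$. Put
$$\Pi=\sum_{|\lambda|=1}\Pi_\lambda,\qquad g(M)=\sum_{|\lambda|=1}\operatorname{Re}\operatorname{tr}[(I-\bar\lambda M)\Pi_\lambda].$$
The projector $\Pi$ is real. The smooth function $g$ sums $1-\operatorname{Re}(\bar\lambda\mu)$ over the eigenvalues $\mu$ of $M$ near each unimodular $\lambda$, and $g(F)=0$. When $|\mu|\le1$,
$$1-\operatorname{Re}(\bar\lambda\mu)\ge\max\{1-|\mu|,\ |\mu-\lambda|^2/2\}. \tag{5}$$

Let $d$ be the largest size of a Jordan block of $F$ on the unit circle, and set
$$\nu=\begin{cases}d&\text{if $d$ is even and all such blocks of size $d$ have eigenvalue }\pm1,\\ d+1&\text{otherwise.}\end{cases} \tag{6}$$

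### A. Moving into the stability region

**Proposition 1 (Attainable margins).** Let Assumption 1 hold. For small $r>0$ there are real matrices $M_r=F+BL_r$ and $P_r$, with $\|L_r\|\le Cr$ and $cI\preceq P_r\preceq Cr^{1-d}I$, such that for real $E$:

(i) $(M_r+E)P_r(M_r+E)'\preceq(1-r)P_r$ if $\|E\|\le cr^{(d+1)/2}$;

(ii) $M_r+E$ is stable if $\|E\|\le cr^{\nu/2}$.

*Proof.* We use a standard fact [17, Ch. II]. Suppose $X$ is block diagonal and its blocks have disjoint spectra. For small $Y$, an analytic similarity, equal to $I$ at $Y=0$, brings $X+Y$ to the block diagonal form
$$\mathcal T(Y)=X+\operatorname{bd}(Y)+O(\|Y\|^2), \tag{7}$$
where $\operatorname{bd}$ keeps the diagonal blocks.

*Scaling.* Put $h=\sqrt r$. For each unimodular $\lambda$, choose Jordan chains $f_0,\dots,f_{k-1}$ with $Ff_j=\lambda(f_j+f_{j+1})$ and $f_k=0$. Take them real for real $\lambda$, and conjugate for conjugate eigenvalues. Add a real basis of the stable subspace in which the restriction $F_s$ has norm below one.

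Give $f_j$ *level* $j$ and the stable vectors level $0$. In this basis, let $S=\operatorname{diag}(h^{-\text{level}})$. Then
$$S^{-1}FS=\operatorname{diag}\big(\lambda(I+hH_\lambda),F_s\big),\qquad S^{-1}B=B_0+O(h),$$
where $H_\lambda$ is the shift along the chains and $B_0$ keeps the level-$0$ rows of $B$.

*Feedback.* For each chain of length $k$, choose a real monic polynomial $\pi$ of degree $k$ with distinct roots on the imaginary axis. It is even or odd. Different chains of the same $\lambda$ must share no nonzero root, and conjugate chains get the same $\pi$.

Filling in the level-$0$ row of the shift gives companion matrices $\Omega-\theta D$ with characteristic polynomial $\pi+\theta\dot\pi$, where the dot denotes differentiation. Collect these, chain by chain, into block diagonal matrices $\Omega_\lambda,D_\lambda$. By parity, $\Omega_\lambda-H_\lambda$ has nonzero columns only at odd levels.

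By the Hautus test, the level-$0$ rows of $B$ belonging to one $\lambda$ are independent. Hence there are $G_1,G_2$ such that the $(\lambda,\lambda)$ blocks of $B_0G_1$ and $B_0G_2$ are $\lambda(\Omega_\lambda-H_\lambda)$ and $\lambda D_\lambda$. Choose them compatibly with conjugation and zero on the stable columns, with $G_1$ also zero on all level-$0$ columns. For a constant $\kappa$ to be fixed, set
$$L_r=(hG_1-\kappa h^2G_2)S^{-1}.$$
This gain is real in the original coordinates and is $O((1+\kappa)h^2)$.

*Perturbation.* If $\nu=d$, let $E$ be real with $\|E\|\le c_0h^d$, where $c_0\le1$. Otherwise take $E=0$. Then $S^{-1}ES=hZ+O(h^2)$, where $Z=O(c_0)$ has entries only in rows of level $0$ and columns of level $d-1$.

Write the $(\lambda,\lambda)$ block of $Z$ as $\lambda Z_\lambda$. It vanishes unless $\lambda=\pm1$ and $d$ is even. In every case, $\Omega_\lambda+Z_\lambda$ is real and exchanges even and odd levels.

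Assume $\kappa h\le1$. By (7), $S^{-1}(M_r+E)S$ is similar to a block diagonal matrix with blocks $F_s+O(h)$ and
$$\lambda\big[I+h(\Omega_\lambda+Z_\lambda-\kappa hD_\lambda)\big]+O(h^2). \tag{8}$$
The implied constants do not depend on $\kappa$ or $c_0$.

*Damping.* Diagonalize $\Omega_\lambda$ chain by chain and apply (7) to it, with its eigenspaces as blocks. Every root of $\pi+\theta\dot\pi$ has derivative $-1$ at $\theta=0$, and $D_\lambda$ does not couple chains. Hence $\operatorname{bd}(D_\lambda)=I$ and
$$\mathcal T(Z_\lambda-\kappa hD_\lambda)=\mathcal T(Z_\lambda)-\kappa hI+O\big(\kappa h(c_0+\kappa h)\big).$$

For small $c_0$, the matrix $\mathcal T(Z_\lambda)$ is diagonal and purely imaginary. Indeed, the spectrum of $\Omega_\lambda+Z_\lambda$ is invariant under $s\mapsto-\bar s$, so the simple nonzero eigenvalues stay imaginary. The remaining block has size $o$, the number of chains of odd length. There are $o$ more even-level than odd-level vectors, so the kernel has dimension at least $o$, and that block vanishes.

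In these coordinates, (8) therefore has norm at most
$$1-\kappa h^2+C_1h^2+C_1\kappa h^2(c_0+\kappa h).$$
Choose $c_0\le1/(4C_1)$, then $\kappa=2C_1+2$, then $h$ small. The bound is at most $1-r$, which proves (ii) when $\nu=d$.

For $E=0$, the total change of basis $\Gamma$ satisfies
$$\|\Gamma^{-1}M_r\Gamma\|\le1-r,\qquad\|\Gamma\|\le Ch^{1-d},\qquad\|\Gamma^{-1}\|\le C.$$
Thus $\|\Gamma^{-1}(M_r+E)\Gamma\|^2\le1-r$ whenever $\|E\|\le ch^{d+1}$. Taking $P_r=\operatorname{Re}(\Gamma\Gamma^*)$ proves (i), and with it the remaining case of (ii). ∎

If $\rho(F)<1$, we set $d=1$ and $\nu=2$. Proposition 1 then holds with $M_r=F$ and a fixed $P_r$.

### B. Limits on the margins

Again let $\rho(F)=1$, and define
$$\mathcal B_r=\{M\in\mathcal B:\rho(M)\le1,\ g(M)\le r\}.$$

We first select a sensitive direction. Choose a unimodular $\lambda$ with a block of size $d$, nonreal if possible. The nonzero matrix $(\bar\lambda F-I)^{d-1}\Pi_\lambda(F)$ commutes with $F$, so by controllability it does not annihilate $B$. Hence, for some $k$,
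$$w=(-i)^d\bar\lambda(\bar\lambda F-I)^{d-1}\Pi_\lambda(F)Be_k$$
is an eigenvector of $F$. It is real if $\nu=d$. Otherwise it is not real, because either $\lambda$ is nonreal or $w$ is purely imaginary.

Choose an entry $w_l\ne0$, nonreal if $\nu=d+1$, and put
$$\Delta=Be_ke_l',\qquad \zeta(M)=(-i)^d\bar\lambda\operatorname{tr}[(\bar\lambda M-I)^{d-1}\Pi_\lambda\Delta].$$
Then $\zeta(F)=w_l$. Shrink $\mathcal B$ so that, throughout it, $|\operatorname{Re}\zeta|\ge c$ if $\nu=d$, and $|\operatorname{Im}\zeta|\ge c$ otherwise.

**Lemma 1 (Large transients).** For small $r$ and all $M\in\mathcal B_r$,
$$\sup_{j\ge0}|\operatorname{tr}(M^j\Pi\Delta)|\ge cr^{(1-d)/2}.$$

*Proof.* Let $\ell=\lfloor1/(8\sqrt r)\rfloor$, and let $X$ be the restriction of $(\bar\lambda M)^\ell$ to $\operatorname{im}\Pi_\lambda$. By (5), its eigenvalues lie within $e^{\sqrt2/8}-1<1/4$ of $1$. On this subspace,
$$(\bar\lambda M-I)^{d-1}=\varphi(X),\qquad\varphi(z)=(z^{1/\ell}-1)^{d-1},$$
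and $|\varphi|\le Cr^{(d-1)/2}$ on the circle $|z-1|=1/2$.

By Cayley–Hamilton, on that circle $(zI-X)^{-1}$ is a polynomial in $X$ of degree below $n$ with bounded coefficients. Cauchy's formula thus expresses $\varphi(X)$ as such a polynomial with coefficients $O(r^{(d-1)/2})$. In the same way, $\Pi_\lambda$ is a polynomial in $M$ of degree below $n$ with bounded coefficients. Therefore
$$(\bar\lambda M-I)^{d-1}\Pi_\lambda=\sum_ja_jM^j\Pi,\qquad\sum_j|a_j|\le Cr^{(d-1)/2}.$$
Multiply by $\Delta$, take traces and use $|\zeta(M)|\ge c$. ∎

**Proposition 2 (Upper bounds on the margins).** Let Assumption 1 hold, let $r$ be small, and let $M\in\mathcal B_r$ and $\delta,\tau>0$.

(i) If $M+\delta\Delta\in\mathcal B_r$, then $\delta\le Cr^{\nu/2}$.

(ii) If, in addition, $M$ and $M+\delta\Delta$ share a Lyapunov function, then $\delta\le Cr^{(d+1)/2}$.

(iii) If $P\succ0$ and $P-MPM'\succeq\tau\|P\|I$, then $\tau\le Cr^d$.

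*Proof.* (i) Let
$$\phi(M)=\operatorname{tr}[(i(I-\bar\lambda M))^d\Pi_\lambda]=\sum_{\mu\text{ near }\lambda}s_\mu^d,\qquad s_\mu=i(1-\bar\lambda\mu).$$
On $\mathcal B_r$, (5) gives $|s_\mu|\le\sqrt{2r}$ and $0\le\operatorname{Im}s_\mu\le r$. Since $|\operatorname{Im}s^d|\le d|s|^{d-1}|\operatorname{Im}s|$, we get
$$|\operatorname{Re}\phi|\le Cr^{d/2},\qquad|\operatorname{Im}\phi|\le Cr^{(d+1)/2}.$$
The derivative of $\phi$ along $\Delta$ is $d\cdot\zeta$. Apply the mean value theorem to $\operatorname{Re}\phi$ if $\nu=d$, and to $\operatorname{Im}\phi$ otherwise.

(ii) We compare the volume gained by switching between the two matrices with the volume lost through damping. Write $M_0=M+\delta\Delta/2$ and $\delta\Delta/2=ab'$ with real vectors $a,b$.

A sublevel set of the common Lyapunov function is a bounded invariant neighborhood of the origin. So all products of $M_0\pm ab'$ are uniformly bounded. By convexity, so are all products of the matrices $M_0+\theta ab'$ with $|\theta|\le1$. By (i), $\delta\le Cr$, and hence $M_0\in\mathcal B_{Cr}$. From now on $\Pi=\Pi(M_0)$.

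*An invariant body.* Let $\mathcal R$ be the closed convex hull of all states reached by these products from the unit ball of $\operatorname{im}\Pi$, including the ball itself. It is compact, symmetric and invariant. Then $\mathcal K=\Pi\mathcal R$ is the unit ball of a norm $\|\cdot\|_{\mathcal K}$ on $\operatorname{im}\Pi$, and $M_0\mathcal K\subseteq\mathcal K$. With $\omega=\max_{x\in\mathcal K}b'x$, Lemma 1 gives
$$\omega\|\Pi a\|_{\mathcal K}\ge\sup_j|b'M_0^j\Pi a|\ge c\,\delta\,r^{(1-d)/2}. \tag{9}$$

*The stable modes are negligible.* Uniformly on $\mathcal B$, we have $\|M_0^j(I-\Pi)\|\le C\varrho_0^j$ for some $\varrho_0<1$. Fix $\varrho\in(\varrho_0,1)$ and define the seminorm
$$\psi(x)=\sum_{j\ge0}\varrho^{-j}|b'M_0^j(I-\Pi)x|.$$
Then $\psi(M_0x)=\varrho\psi(x)-\varrho|b'(I-\Pi)x|$ and $\psi(a)\le C\delta\le\varrho$. Consequently,
$$\psi\big((M_0+\theta ab')x\big)\le\varrho\psi(x)+\psi(a)|b'\Pi x|.$$
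By induction and convexity, $\psi\le\psi(a)\omega/(1-\varrho)\le\omega/4$ on $\mathcal R$ for small $r$.

Consider the cap $\mathcal H=\{x\in\mathcal K:b'x\ge\omega/2\}$. Every $x\in\mathcal H$ equals $\Pi y$ for some $y\in\mathcal R$, and $b'y\ge\omega/2-\psi(y)\ge\omega/4$. Invariance of $\mathcal R$ yields
$$M_0x\pm\tfrac{\omega}{4}\Pi a\in\mathcal K\qquad\text{for all }x\in\mathcal H. \tag{10}$$

*Volumes.* Take a line in $\operatorname{im}\Pi$, parallel to $\Pi a$, that meets $M_0\mathcal H$. Its intersection with $M_0\mathcal K$ is the image of a chord of $\mathcal K$ that meets $\mathcal H$. Since $b'x$ is affine along the chord, one endpoint lies in $\mathcal H$.

Measure lengths in $\|\cdot\|_{\mathcal K}$. By (10), the line meets $\mathcal K\setminus M_0\mathcal K$ in length at least $\omega\|\Pi a\|_{\mathcal K}/4$. It meets $M_0\mathcal H\subseteq\mathcal K$ in length at most $2$. Fubini's theorem gives
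$$\operatorname{vol}\mathcal K-\operatorname{vol}M_0\mathcal K\ge\tfrac18\,\omega\|\Pi a\|_{\mathcal K}\operatorname{vol}M_0\mathcal H.$$

If $x^*\in\mathcal K$ attains $\omega$, then $\frac34x^*+\frac14\mathcal K\subseteq\mathcal H$. Thus $\operatorname{vol}M_0\mathcal H\ge4^{-n}\operatorname{vol}M_0\mathcal K$. By (5), $\operatorname{vol}M_0\mathcal K\ge(1-Cr)\operatorname{vol}\mathcal K$. Hence $\omega\|\Pi a\|_{\mathcal K}\le Cr$, and (9) proves the claim.

(iii) In an orthonormal basis of $\operatorname{im}\Pi(M)'$, let $X$ represent $M'$ and let $P_c$ represent the quadratic form of $P$. Then
$$0\preceq X'P_cX\preceq P_c-\tau\|P_c\|I.$$
Taking determinants and using (5),
$$(1-r)^2\le(\det X)^2\le1-\tau\operatorname{cond}(P_c).$$
By Lemma 1, $\operatorname{cond}(P_c)\ge\sup_j\|X^j\|^2\ge cr^{1-d}$. Hence $\tau\le Cr^d$. ∎

## IV. Model matching under a stability constraint

To use Proposition 2, we must relate $g$ to the excess mismatch. Call $A_M$ *regular* for the plant if the best match $F$ is unique and, when $\rho(F)=1$,
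$$g(M)\le C\big(\|M-A_M\|_F-J^\star\big)\qquad\text{for all }M\in\mathcal S\text{ near }F. \tag{11}$$

**Proposition 3 (Regularity is generic).** For every plant satisfying Assumption 1, all stable $A_M$ outside a closed set of measure zero are regular.

*Proof.* The function
$$\Phi(Y)=\max_{M\in\mathcal S}\big(\langle Y,M\rangle-\tfrac12\|M\|_F^2\big)$$
is finite, convex and semialgebraic. By cell decomposition [18], outside a closed null set it is $C^2$ with a Hessian of locally constant rank. Take $A_M$ outside that set. Every best match is a subgradient, so $F=\nabla\Phi(A_M)$ is the only one.

Let $e(M)=\frac12(\|M-A_M\|_F^2-J^{\star2})$. For $M\in\mathcal S$ and small $Z$,
$$\langle Z,M-F\rangle-e(M)\le\Phi(A_M+Z)-\Phi(A_M)-\langle Z,F\rangle\le C\|Z\|_F^2 .$$
Choosing $Z=(M-F)/(2C)$ gives $e(M)\ge c\|M-F\|_F^2$ near $F$. Uniqueness and quadratic growth at infinity extend this to all of $\mathcal S$.

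Consider the convex set
$$\mathcal Z=\{Z:\langle Z,M-F\rangle\le e(M)\text{ for all }M\in\mathcal S\}.$$
Near $0$ it coincides with $\{Z:\nabla\Phi(A_M+Z)=F\}$, a manifold by the constant rank theorem. Being convex, $\mathcal Z$ lies in the tangent space at $0$, so $0$ is in its relative interior.

Let $\rho(F)=1$ and $G=\nabla g(F)$. Since $g\ge0$ on $\mathcal S\cap\mathcal B$, we have $-\langle G,M-F\rangle\le C\|M-F\|_F^2$ on $\mathcal S$. So a negative multiple of $G$ belongs to $\mathcal Z$, and therefore a positive multiple does too. For $M\in\mathcal S$ near $F$,
$$g(M)\le\langle G,M-F\rangle+C\|M-F\|_F^2\le Ce(M),$$
which implies (11). ∎

The largest possible Jordan block is not exceptional, whichever reference model is chosen.

**Theorem 1.** Let $n\ge2$ and let $A_M$ be stable. Suppose that $m=1$, or that $A_M$ is cyclic (nonderogatory) and $1\le m<n$. There is a nonempty open set of plants satisfying Assumption 1 for which $A_M$ is regular and the best match is similar to one Jordan block of size $n$ at $1$. This set contains open-loop stable plants.

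*Proof.* *Step 1: a base plant.* We construct a controllable pair $(F,B)$, with $B$ of rank $m$ and $F$ having the stated Jordan form, such that
$$B'(F-A_M+s_1I+s_2F')=0\qquad\text{for some }s_1>0,\ 0\le s_2<1. \tag{12}$$

Let $m=1$. Since $\operatorname{tr}A_M>-n$, there are orthonormal coordinates in which the first row of $A_M$ is $(a,-b,0,\dots,0)$, with $a>-1$ and $b\ge0$. Put $w=\sqrt{1+b}$ and $B=e_1$. Obtain $F$ from the identity plus the lower shift by replacing its leading $2\times2$ block with
$$\begin{bmatrix}1-2w&-w^2\\4&1+2w\end{bmatrix}.$$
This is a Hessenberg matrix with nonzero subdiagonal and characteristic polynomial $(z-1)^n$. So $(F,e_1)$ is controllable and $F$ is cyclic. Equation (12) holds with $s_2=1/4$ and $s_1=a+\frac54(2w-1)>0$.

Now let $A_M$ have a cyclic unit vector $w$. By pole placement, choose $F=A_M-s_1I+wl'$ with characteristic polynomial $(z-1)^n$. It is cyclic, with a left eigenvector $y$ that is unique up to scale. If $y$ is parallel to $w$, then
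$$w'\operatorname{adj}\big((z+s_1)I-A_M\big)w=w'\operatorname{adj}(zI-F)w=(z-1)^{n-1}.$$
This holds for at most one $s_1$, so choose any other $s_1>0$. Take $B$ with $m$ independent columns in $w^\perp$ and $y'B\ne0$. The pair is controllable, and (12) holds with $s_2=0$.

*Step 2: global optimality.* For any plant, write
$$f=\|A+BK-A_M\|_F^2,\qquad q_k=n-\operatorname{tr}[(A+BK)^k],\quad k=1,\dots,n.$$
The inequality $1-\operatorname{Re}\mu^k\le k^2(1-\operatorname{Re}\mu)$ holds on the unit circle, hence in the disc by harmonicity. Thus $0\le q_k\le k^2q_1$ on $\mathcal S$.

At the base plant $A=F$, let $f_0$ be the cost of $K=0$. Expanding and using (12),
$$f=f_0+2s_1q_1+s_2q_2+\big(\|BK\|_F^2+s_2\operatorname{tr}[(BK)^2]\big). \tag{13}$$
The last term is at least $(1-s_2)\|BK\|_F^2$. So $F$ is the unique best match.

*Step 3: persistence.* At the base plant, $K\mapsto q$ is a submersion at $0$. Otherwise a nonzero polynomial $\pi$ of degree below $n$ would satisfy $\pi(F)B=0$. Controllability would give $\pi(F)=0$, contradicting cyclicity.

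Complete $q$ to coordinates $(q,y)$, with $y$ linear in $K$ and absent if $m=1$. For nearby plants these coordinates remain valid on a fixed small box, depend smoothly on the plant, and cover a fixed neighborhood of $K=0$. By (13), after shrinking the box and the set of plants:

- $f(0,y)$ is strictly convex in $y$;
- each entry of $\nabla_qf$ is within $s_1/n^3$ of the corresponding entry of $(2s_1,s_2,0,\dots,0)$.

At points of $\mathcal S$ in the box, it follows that
$$f(q,y)\ge f(0,y)+s_1q_1. \tag{14}$$

At the base plant, points of $\mathcal S$ outside the fixed neighborhood cost at least $f_0+c$. For nearby plants they cost at least $f_0+c/2$, because $f$ is uniformly coercive in $K$ and the condition $\rho\le1$ is closed. Meanwhile, $f(0,0)$ is close to $f_0$.

By Newton's identities, points with $q=0$ have characteristic polynomial $(z-1)^n$, so they belong to $\mathcal S$. The best match is therefore the unique minimizer of $f(0,\cdot)$. It is cyclic because it is near $F$. Since $g=q_1$, (14) gives (11).

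Finally, replacing $A$ by $A+BL$ does not change $\mathcal S$. The open set can thus be enlarged to include stable plants. ∎

The restriction $m<n$ is necessary, since for $m=n$ exact matching is always feasible.

## V. Matching with noisy data

In the repeated experiment, the noise-free counterpart of $\bar\Psi$ has full row rank, because the plant is controllable and the input is persistently exciting of order $n+1$ [2]. By (1), so does that of $\bar X_1$. Hence, when $\|\bar V_0\|,\|\bar V_1\|\le c_1$ for a small constant $c_1$, the singular values of $\bar\Psi$ and $\bar X_1$ lie in $[c,C]$, uniformly over $\mathcal C$.

We first show that the test of [1] enforces the margin in Proposition 2(iii).

**Lemma 2.** For $c_1$ small enough, if $\|\bar V_0\|,\|\bar V_1\|\le c_1$ and (2)–(4) hold, then $M=A+BK$ satisfies $P-MPM'\succeq\tau\|P\|I$ for some $\tau>0$ with $\|\bar V_1\|\le C\tau$.

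*Proof.* Put $\chi=\alpha/\beta$, so that the right side of (4) is $\chi^2/(4+2\chi)$. We can decrease $\gamma_1,\gamma_2$ to $O(c_1^2)$, and then decrease $\alpha$ until $\chi\le1/2$, while keeping (2)–(4).

Now $6\gamma_1+3\gamma_2<\chi^2/4$. Hence $\gamma_1<1/96$ and, by Cauchy–Schwarz, $\sqrt{\gamma_1}+\sqrt{\gamma_2}<\chi/\sqrt8$. From (1) and (3),
$$\|\bar W'y\|\le\sqrt{\gamma_1}\,\|(\bar X_1+\bar W)'y\|+\sqrt{\gamma_2}\,\|\bar X_1'y\|,$$
so $\|\bar W'y\|\le0.4\chi\|\bar X_1'y\|$ for every $y$. Since $MPM'=(\bar X_1+\bar W)R(\bar X_1+\bar W)'$, (2) gives
$$P-MPM'\succeq\big(\alpha-\beta(0.8\chi+0.16\chi^2)\big)\bar X_1\bar X_1'\succeq0.1\,\alpha\bar X_1\bar X_1'.$$
Also, $P=\bar X_0R\bar X_0'\preceq C\beta I$ and $\|\bar V_1\|\le\sqrt{\gamma_2}\|\bar X_1\|\le C\chi$. Take $\tau=c\chi$. ∎

**Theorem 2.** Let Assumption 1 hold, and let $d,\nu$ be the indices of a best match $F$. As $\varepsilon\to0$,
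$$N_{\rm snr}=O(\varepsilon^{-2d}),\qquad N_{\rm Ly}=O(\varepsilon^{-(d+1)}),\qquad N_{\rm st}=O(\varepsilon^{-\nu}).$$
These bounds are attained from averaged repeated experiments, without knowledge of $\mathcal C$, $F$ or $d$. The second is attained with a quadratic Lyapunov function.

If $A_M$ is regular and $\rho(F)=1$, all three bounds hold with $\Theta$ in place of $O$.

*Proof.* *Upper bounds.* Put $\xi=\sigma\sqrt{n(T+1)/(\eta N)}$. By Markov's inequality, $\|\bar V_0\|,\|\bar V_1\|\le\xi$ with probability at least $1-\eta$. Work on this event, with $N$ large.

Let $[\hat B\ \hat A]=\bar X_1\bar\Psi^\dagger$. By (1), the estimation error $e=\|[B\ A]-[\hat B\ \hat A]\|$ satisfies
$$e\le\xi\,\frac{1+\|\hat A\|+e}{\sigma_{\min}(\bar\Psi)},\qquad\text{so}\qquad e\le\hat\delta:=\frac{2\xi(1+\|\hat A\|)}{\sigma_{\min}(\bar\Psi)}=O(\xi).$$
Define admissible gains from the data as follows.

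- For $N_{\rm st}$, the gain stabilizes every plant within $\hat\delta$ of $[\hat B\ \hat A]$.
- For $N_{\rm Ly}$, it does so with a common quadratic Lyapunov function.
- For $N_{\rm snr}$, it satisfies (2) and (4) with $\gamma_1=\xi^2/\sigma_{\min}(\bar\Psi)^2$ and $\gamma_2=\xi^2/\sigma_{\min}(\bar X_1)^2$. These values ensure (3).

Return an admissible gain whose estimated mismatch $\|\hat A+\hat BK-A_M\|_F$ is within $\xi$ of the infimum. This can be done by a semialgebraic, hence measurable, selection. The gain has the required guarantee, by Lemma 2 in the third case.

Let $K_r$ produce the closed loop $M_r$ of Proposition 1 on the true plant. On every plant in the ball, it produces $M_r+E$ with $\|E\|\le C\xi$. So $K_r$ is admissible in the first case if $\xi\le cr^{\nu/2}$. It is admissible in the second case, with $\mathcal V(x)=x'P_r^{-1}x$, if $\xi\le cr^{(d+1)/2}$.

In the third case, suppose $\xi\le cr^d$ and take
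$$P=P_r,\qquad Q=\bar\Psi^\dagger\begin{bmatrix}K_r\\I\end{bmatrix}P_r.$$
Proposition 1(i), applied to $\hat A+\hat BK_r$, gives (2) with $\alpha$ of order $r$ and $\beta$ of order $r^{1-d}$. The right side of (4) is then of order $r^{2d}$ and the left side is $O(\xi^2)$. So $K_r$ is admissible if $c$ is small.

Whenever $K_r$ is admissible, the returned gain is bounded, because $\sigma_{\min}(\hat B)\ge c$. Its true mismatch is therefore at most $J^\star+C(r+\xi)$. Taking $r=c\varepsilon$ proves the three upper bounds.

*Lower bounds.* Let $A_M$ be regular and $\rho(F)=1$. By uniqueness, compactness and (11), every $\varepsilon$-optimal closed loop lies in $\mathcal B_{C\varepsilon}$ for small $\varepsilon$.

Consider the plants $(A,B)$ and $(A+\delta\Delta,B)$. Take $\delta=C_2\varepsilon^{\nu/2}$ for $N_{\rm st}$ and $\delta=C_2\varepsilon^{(d+1)/2}$ for $N_{\rm Ly}$, with $C_2$ large. Both plants belong to $\mathcal C$ for small $\varepsilon$. By Proposition 2(i)–(ii), no output succeeds on both. The two laws of the data and the design's randomness must therefore differ by at least $1-2\eta$ in total variation.

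Under the same inputs, the two noise-free trajectories satisfy
$$\sum_{t\le T}\|x^{\rm o}_1(t)-x^{\rm o}_2(t)\|^2\le C\delta^2\sum_{t<T}\|u(t)\|^2. \tag{15}$$
Given the past, each measurement is Gaussian around the noise-free state, and the input policy is the same for both plants. By the chain rule, the Kullback–Leibler divergence is at most $CN\delta^2/\sigma^2$. Pinsker's inequality gives
$$2(1-2\eta)^2\le CN\delta^2/\sigma^2,$$
which proves the claims for $N_{\rm st}$ and $N_{\rm Ly}$.

Finally, $N_{\rm snr}\ge N_{\rm st}\to\infty$, so the noise bound of Lemma 2 holds with probability at least $3/4$ for small $\varepsilon$. With probability at least $1/4$, it holds and the design succeeds. On that event, Lemma 2 and Proposition 2(iii) give $\|\bar V_1\|\le C\varepsilon^d$. An entry of $\bar V_1$ is $\mathcal N(0,\sigma^2/N)$, so
$$1/4\le C\varepsilon^d\sqrt N/\sigma,$$
which is the remaining claim. ∎

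We always have $d\le n$, and $d=n$ forces a real eigenvalue. Thus $\nu\le2\lceil n/2\rceil$. Theorem 1 shows that the three worst-case exponents in the Introduction are attained together on an open set of plants.

**Remark 1 (Long experiments).** If $A$ is stable, the constant in (15) does not depend on $T$. The lower bounds on $N_{\rm st}$ and $N_{\rm Ly}$ then apply to the total expected input energy, however it is divided among experiments. In particular, they cover the methods of [4]. ∎

**Remark 2 (Prescribed decay rate).** Requiring a decay rate does not remove the difficulty. Suppose we ask for $\rho(M)<\rho_0$ and $\mathcal V(Mx/\rho_0)\le\mathcal V(x)$, where $\rho(A_M)<\rho_0<1$. Dividing $A,B,A_M$ by $\rho_0$ in Sections III and IV gives the same results for $N_{\rm st}$ and $N_{\rm Ly}$, with Jordan blocks counted on $|z|=\rho_0$. The statistical arguments are unchanged. ∎

## VI. Analytical examples

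Let $A_M=aI$ with $0<a<1$, as in both simulations of [1], and let $B=e_1$.

### A. A stable system

Take
$$A=\begin{bmatrix}-2&-2\\2&2\end{bmatrix},\qquad F=\begin{bmatrix}0&-1/2\\2&2\end{bmatrix}.$$
Here $A^2=0$, so stabilization alone needs no data. Equation (12) holds with $s_1=a$ and $s_2=1/4$. Thus $A_M$ is regular, $F$ is the best match and $d=\nu=2$. Theorem 2 gives
$$N_{\rm st}=\Theta(\varepsilon^{-2}),\qquad N_{\rm Ly}=\Theta(\varepsilon^{-3}),\qquad N_{\rm snr}=\Theta(\varepsilon^{-4}).$$
Already at order two, learning a near-optimal stabilizing gain is strictly easier than learning one together with a Lyapunov function.

### B. An unstable system

For any $n\ge2$, consider
$$x_1^+=u,\qquad x_2^+=2x_1+2x_2,\qquad x_j^+=x_{j-1}+x_j\quad(3\le j\le n).$$
The feedback $u=-x_2/2$ produces a single Jordan block at $1$. It satisfies (12) with the same $s_1,s_2$, so $A_M$ is regular and $d=n$.

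At $n=3$, the order used in [1], the test (2)–(4) needs $\Theta(\varepsilon^{-6})$ experiments. The robust quadratic design needs $\Theta(\varepsilon^{-4})$, and no design does better. For comparison, the plant matrices can be estimated to accuracy $\varepsilon$ from $O(\varepsilon^{-2})$ experiments.

## VII. Conclusions

For generic reference models with an active stability constraint, the Jordan structure of the best match fixes the data requirement of stable Frobenius-norm matching. Averaging repeated experiments, as proposed in [1], is sufficient for the optimal rates. The accompanying stability test has exponent $2d$, whereas the best exponent with a Lyapunov function is $d+1$ and is attained by a quadratic one.

Our bounds are asymptotic in $\varepsilon$ for a fixed plant. The size of the constants, lower bounds for other mismatch norms, and efficient designs attaining these rates remain open.
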